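# Hardness of Learning Noisy-OR Networks via Latent Lattice Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisy-OR network is a standard model for how hidden diseases produce the findings in a patient record. Provable algorithms for learning it restrict the graph, the weights or the priors. Some restriction is needed to identify the parameters, but it has been unclear whether any is needed merely to generate new records with the right distribution. We show that this weaker task is intractable. Under the learning with errors (LWE) assumption, no polynomial-time algorithm learns a sampler for a two-layer noisy-OR network, even to total variation distance 0.99. The sampler may be an arbitrary circuit, and the learner may be given the graph and all edge weights, so that only the priors are unknown. Under subexponential LWE, networks of size $N$ require time $2^{N^{\Omega(1)}}$. For statistical query algorithms we prove the same bound unconditionally. The proof writes discrete Gaussians as sums of independent bits, so that the log-probabilities of the findings carry a noisy point of a hidden lattice coset. Randomly masking the findings then makes the generation of a new record as hard as a cryptographic forgery.

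## 1 Introduction

A medical record lists findings that are produced by unobserved conditions. The two-layer noisy-OR network describes this with independent binary causes, each of which gets an independent chance to trigger each finding. It underlies the QMR-DT diagnostic system (Shwe et al., 1991) and is among the simplest nonlinear latent variable models.

Provable learning of these networks goes back to Kearns et al. (1994), who learned noiseless OR gates of small fan-in. Kearns and Mansour (1998) allowed noisy edges, assuming identical priors, bounded fan-in and few weight values. Halpern and Sontag (2013) estimated the parameters for suitable known graphs, and Jernite et al. (2013) recovered graphs satisfying a quartet condition. Arora et al. (2017) decomposed pointwise mutual information (PMI) tensors to approximate random weight matrices when the priors are small.

All these methods recover parameters, which requires assumptions. A weaker goal, introduced by Kearns et al. (1994), is to output a *generator*: a circuit whose output distribution is close to that of the data. This goal needs neither identifiability nor tractable inference, and polynomially many samples always suffice for it. To our knowledge, it has remained open whether all noisy-OR networks can be learned efficiently in this sense. The lower bounds we know of come from mixtures of $k$ product distributions, which embed in networks with rare causes. These mixtures can encode decision trees (Feldman et al., 2008), and learning them to an accuracy exponentially small in $\sqrt k$ takes $n^{\Omega(\sqrt k)}$ statistical queries in dimension $n$ (Chen and Moitra, 2019). As functions of the network size and the inverse accuracy, these barriers are at most quasi-polynomial.

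We answer the question negatively under the LWE assumption. The result has three features. First, it places no restriction on the generator and holds for every constant error below one. Second, it holds when the weight matrix is known, and when all priors and nonzero weights are polynomially bounded away from their extreme values. Third, it gives a bound exponential in a power of the network size, both under subexponential LWE and unconditionally for statistical query algorithms.

Hidden periodic structure inside a Gaussian is a known source of hardness for Gaussian mixtures (Diakonikolas et al., 2017; Bruna et al., 2021; Gupte et al., 2022). Two obstacles arise in using it here. A noisy-OR network has only independent bits and nonnegative weights, and a generic sum of bits reveals its parameters through its higher cumulants. We avoid this using the representation of a discrete Gaussian as a sum of independent bits (Kemp, 1997). Moreover, the cryptographic reductions just cited evaluate the learned density, which a generator does not provide. We instead turn a generator into a forger, as Kearns et al. (1994) did for general circuits. Since our network cannot be assumed to compute a pseudorandom function, we adapt the block selection used in lattice identity-based encryption (Gentry et al., 2008; Cash et al., 2010).

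Section 2 defines the model and the learning task. Section 3 builds the hard networks, and Section 4 states their properties and the lower bounds. All proofs are in the appendix.

## 2 Noisy-OR Network Model

### 2.1 Overview of the Network

A network has $m$ hidden causes and $n$ observed findings. The causes $d_j\sim\mathrm{Bernoulli}(\rho_j)$ are independent. Given $d$, the coordinates of the record $X\in\{0,1\}^n$ are independent, with
$$
\mathbb P(X_a=0\mid d)=\exp\Big(-\sum_{j=1}^m W_{aj}d_j\Big),\qquad W_{aj}\ge 0 .
$$
Our notion of size includes the numerical range of the parameters, so that hardness cannot be attributed to extremely rare causes or extremely weak edges.

**Definition 2.1.** A network has *size at most $N$* if $n,m\le N$, every prior lies in $[1/N,1-1/N]$, every nonzero weight lies in $[1/N,N]$, and all parameters are multiples of $2^{-N}$.

### 2.2 Learning with a Generator

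**Definition 2.2.** Fix $\alpha\in(0,1)$. An *$\alpha$-weak learner* with running time $T(N)\ge N$ receives $N$, the weight matrix $W$, and independent records from a network of size at most $N$. Within $T(N)$ steps it outputs a Boolean circuit. For every such network, with probability at least $\alpha$, the output law of this circuit on uniform bits must be within total variation distance $1-\alpha$ of the law of $X$.

We also consider *statistical query* algorithms (Kearns, 1998). Such an algorithm sees no records. It submits functions $\psi:\{0,1\}^n\to[-1,1]$ and receives $\mathbb E\psi(X)$ up to a given tolerance. It may use unlimited computation and output any distribution.

**Remark 2.1.** A fitted network is itself a generator, so our lower bounds cover algorithms that output an accurate network, with any polynomial number of causes. The difficulty is purely computational. There are $2^{N^{O(1)}}$ networks of size at most $N$, so minimum distance estimation reaches error $\varepsilon$ from $N^{O(1)}/\varepsilon^2$ records (Yatracos, 1985).

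## 3 Construction of the Hard Networks

Let $\lambda$ be a sufficiently large integer. We write $\mathrm{poly}$ for a quantity bounded by $\lambda^{O(1)}$ and $\mathrm{negl}$ for one bounded by $\lambda^{O(1)}2^{-\lambda}$, with absolute constants. Let $q$ be the least prime above $\lambda^7$, and set
$$
\eta=\lambda/q,\qquad \sigma=\lambda^3q,\qquad \gamma=1-\eta^2/\sigma^2 .
$$
For $c\in[0,1)$, let $D_c$ be the law on $\mathbb Z+c$ with mass proportional to $\exp(-z^2/2\sigma^2)$.

Divide $M=Bh\le\lambda^3$ coordinates into $B$ blocks of length $h$. For $S\subseteq[B]$, let $I(S)$ be the set of coordinates in the blocks of $S$. A network is indexed by a public matrix $A\in\{0,\dots,q-1\}^{M\times\lambda}$ and a secret shift $u\in[0,q)^M$. Put $L=\lambda+M$ and $F=[A,\ qI_M]\in\mathbb Z^{M\times L}$. Each record will carry some blocks of a fresh noisy codeword
$$
b=As+u+\eta F\xi \pmod q,\qquad s\sim\mathrm{Unif}(\mathbb Z_q^\lambda),\quad \xi\sim N(0,I_L). \tag{3.1}
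$$
We build the network in three steps.

**Step I.** We first replace the reduction modulo $q$ by a nonnegative linear map of independent variables. Let $c=(0,u/q)\in[0,1)^L$, draw $G_l\sim D_{c_l}$ independently of each other and of $\xi$, and set
$$
Y^\circ=F\big(\gamma G+\sqrt\gamma\,\eta\,\xi\big). \tag{3.2}
$$
Appendix A shows that $Y^\circ \bmod q$ has almost the law of $b$, and that $Y^\circ$ can be simulated from this residue without knowing $u$.

**Step II.** We next replace the variables in (3.2) by sums of bits, using the following lemma from Appendix C.2.

**Lemma 3.1.** *Let $J_0=\lceil4\sigma^2\log\sigma\rceil+2$. For every $c\in[0,1)$ there are $2J_0$ independent bits $d_j$, with priors in $[1/\mathrm{poly},1-1/\mathrm{poly}]$, such that the law of $c-J_0+\sum_jd_j$ is within total variation distance $\mathrm{negl}$ of $D_c$.*

Replace each $G_l$ by such a sum $\tilde G_l$. Replace each $\xi_l$ by
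$$
\tilde\xi_l=\frac{\langle\beta,\tilde G^{(l)}\rangle}{\sigma\|\beta\|_2},\qquad 
\beta=(2^\lambda,\ 2^\lambda+2^0,\ 2^\lambda+2^1,\ \dots,\ 2^\lambda+2^{\lambda-1}), \tag{3.3}
$$
where $\tilde G^{(l)}$ consists of $\lambda+1$ further independent sums from Lemma 3.1 with $c=0$. Collecting all the bits into one vector $d$ gives
$$
\tilde Y=F\big(\gamma\tilde G+\sqrt\gamma\,\eta\,\tilde\xi\big)=y_0+Hd ,
$$
where $H$ is nonnegative and does not depend on $u$. With $R=(\lambda+1)q(2J_0+1)+1$, we have $\|y_0+Hd\|_\infty\le R-1$ for every value of $d$.

**Step III.** The bits $d$ become causes. For each coordinate $i\in[M]$, create $K=1000\lambda R^2$ findings, each joined to $d_j$ with weight $H_{ij}/R$. Give each of these findings a private cause with prior $1-\exp(-2-y_{0,i}/R)$ and weight $\lambda$. Give each block a masking cause with prior $1/2$, joined with weight $\lambda$ to all findings of that block. Finally, round all parameters to multiples of $2^{-\lambda}$.

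We write $P_{A,u}$ for the law of the resulting record, and $S$ for the set of blocks whose masking cause is off. Algorithm 1 imitates a record using only the unmasked part of $b$.

> **Algorithm 1** (the encoder $\mathrm{Enc}_A(S,b)$)
>
> Input: $A$, $S\subseteq[B]$ and $(b_i)_{i\in I(S)}$.
>
> 1. Draw $\xi'\sim N(0,I_\lambda)$ and set $g=\sqrt\gamma\,\sigma A\xi'$.
> 2. Independently for $i\in I(S)$, draw $Y_i\in b_i+q\mathbb Z$ with probability proportional to $\exp\{-(Y_i-g_i)^2/(2\gamma\sigma^2q^2)\}$.
> 3. For $i\in I(S)$, let $\bar Y_i$ be $Y_i$ clipped to $[-R,R]$. Set each finding of coordinate $i$ to $0$ independently with probability $\exp(-2-\bar Y_i/R)$.
> 4. Set all remaining findings to $1$.

To decode an arbitrary $X\in\{0,1\}^n$, let $\hat S(X)$ be the set of blocks containing a zero finding. Let $\hat p_i$ be the fraction of zeros among the findings of coordinate $i$. Put $\hat y_i(X)=-R(2+\log\hat p_i)$ if $\hat p_i>0$, and $\hat y_i(X)=0$ otherwise.

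## 4 Theoretical Properties

The analysis has three parts: (1) records can be simulated from masked codewords; (2) a short linear relation among the unmasked rows of $A$ tests whether a record is consistent with $u$; and (3) a learner cannot pass this test on a new set of blocks. We begin with the assumptions used in the third part.

The problem $\mathrm{LWE}_\lambda$ is to distinguish $(A',A's+e\bmod q)$ from $(A',b')$. Here $A'\in\mathbb Z_q^{\lambda^3\times\lambda}$, $s\in\mathbb Z_q^\lambda$ and $b'\in[0,q)^{\lambda^3}$ are uniform, and $e\sim N(0,\lambda^2I)$. The advantage of an algorithm is the difference between its two acceptance probabilities. As usual, algorithms handle real numbers to polynomially many bits, and we suppress the resulting negligible errors.

**Assumption 4.1.** No polynomial-time algorithm has inverse-polynomial advantage on $\mathrm{LWE}_\lambda$ for all large $\lambda$.

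**Assumption 4.2.** For some $\delta\in(0,1)$, no algorithm running in time $2^{\lambda^\delta}$ has advantage $2^{-\lambda^\delta}$ on $\mathrm{LWE}_\lambda$ for all large $\lambda$.

**Remark 4.1.** These are the standard polynomial and subexponential LWE assumptions with polynomial modulus. If Assumption 4.1 fails, then the worst-case lattice problems GapSVP and SIVP can be approximated within a polynomial factor in quantum polynomial time (Regev, 2009; Peikert et al., 2017).

### 4.1 Simulation and Verification of Records

The first proposition links the network to the codeword (3.1). Its proof is in Appendix A.1.

**Proposition 4.1.** *There is an absolute integer $C_0$ such that, for all $A$ and $u$, the network of Section 3 has size at most $\lambda^{C_0}$. Its weight matrix $W(A)$ does not depend on $u$ and is computable in polynomial time. The pair $(S,X)$ drawn from the network is within total variation distance $\mathrm{negl}$ of $(S,\mathrm{Enc}_A(S,b))$, where $S$ is a uniform subset of $[B]$ and $b$ is an independent draw from (3.1).*

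A *check for $S$* is a vector $x\in\{-1,0,1\}^M$, supported on $I(S)$, with $A^{\mathsf T}x\equiv0\pmod q$. The zero vector is allowed. We say that $X$ *passes* $(x,u)$ if
$$
\operatorname{dist}\big(\langle x,\hat y(X)-u\rangle,\ q\mathbb Z\big)\le3\lambda^6 .
$$
The next proposition, proved in Appendix A.2, shows that true records pass and that records chosen independently of $u$ rarely do.

**Proposition 4.2.** *(i) Fix $A$, $u$, and a check $x(S)$ for each $S\subseteq[B]$. For $(S,X)$ drawn from the network, with probability $1-\mathrm{negl}$ we have $\hat S(X)=S$ and $X$ passes $(x(S),u)$.*

*(ii) Fix $X$ and a nonzero $x\in\{-1,0,1\}^M$. If $u$ is uniform on $[0,q)^M$, then $X$ passes $(x,u)$ with probability at most $6/\lambda$.*

### 4.2 Cryptographic and Statistical Query Lower Bounds

Our main theorem converts any weak learner into an algorithm for LWE. The theorem and its corollary are proved in Appendix B.1.

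**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and suppose that an $\alpha$-weak learner with running time $T(\cdot)$ exists. Write $T=T(\lambda^{C_0})$. For all large $\lambda$ with $T\le2^{\lambda/4}$, there is an algorithm for $\mathrm{LWE}_\lambda$ with running time $T^{O(1)}$ and advantage at least $T^{-4}$.*

**Corollary 4.1.** *Fix $\alpha\in(0,1)$. Under Assumption 4.1, noisy-OR networks have no polynomial-time $\alpha$-weak learner. Under Assumption 4.2, they have none running in time $2^{N^{\delta/(2C_0)}}$.*

For statistical queries no assumption is needed. The proof of the next theorem is in Appendix B.2.

**Theorem 4.2.** *Take $h=1$, $B=M=\lambda^2$ and $A_{il}=i^{\,l-1}\bmod q$, and let $u$ be uniform on $[0,q)^M$. There is a statistical query oracle for $P_{A,u}$ with tolerance $2^{-\lambda/4}$ with the following property. Every algorithm that knows $W(A)$ and makes at most $2^{\lambda/4}$ queries outputs, with probability $1-o(1)$, a distribution at total variation distance $1-o(1)$ from $P_{A,u}$.*

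*Moreover, the joint law of any $\lambda$ findings is the same for all $u$, up to total variation distance $\mathrm{negl}$.*

**Remark 4.2.** The methods of Halpern and Sontag (2013), Jernite et al. (2013) and Arora et al. (2017) use co-occurrences of a constant number of findings. Theorem 4.2 gives networks that are far apart although such statistics agree, up to exponentially small error, to order $N^{\Omega(1)}$. Our networks use many causes with identical weight columns, and priors spread over most of $(0,1)$. The theorems therefore say nothing about random weights, identical priors, uniformly small priors, or noiseless OR gates.

# Appendix

## A Proofs on the Network Properties

### A.1 Proof of Proposition 4.1

Let $b$ follow (3.1), and let $Y\in\mathbb R^M$ be obtained by running steps 1 and 2 of Algorithm 1 on all coordinates. These two steps are an instance of the sampler of Peikert (2010). Given $g$, they treat the coordinates separately, so $Y_{I(S)}$ has exactly the law used by $\mathrm{Enc}_A(S,b)$.

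**Lemma A.1.** *The vectors $Y$ and $\tilde Y$ can be coupled so that $\|Y-\tilde Y\|_\infty\le\mathrm{negl}$ with probability $1-\mathrm{negl}$. In particular, $\|Y\|_\infty\le R$ with probability $1-\mathrm{negl}$.*

*Proof.* Write $\Lambda=F\mathbb Z^L=A\mathbb Z^\lambda+q\mathbb Z^M$ and $|y|^2=y^{\mathsf T}(FF^{\mathsf T})^{-1}y$. The residue of $As$ is uniform on $\Lambda/q\mathbb Z^M$. Hence the density of $b$, extended periodically to $\mathbb R^M$, is proportional to
$$
\sum_{v\in\Lambda+u}\exp\big(-|y-v|^2/2\eta^2\big).
$$
By Lemma C.1, the normalizing constant in step 2 is independent of $b_i$ and $g_i$ up to a factor $1\pm2^{-\lambda}$. We average over $g$ and use $AA^{\mathsf T}+q^2I=FF^{\mathsf T}$. Up to a factor $1\pm\mathrm{negl}$, the density of $Y$ is then proportional to
$$
\sum_{v\in\Lambda+u}\exp\Big(-\frac{|y|^2}{2\gamma\sigma^2}-\frac{|y-v|^2}{2\eta^2}\Big)
=\sum_{v\in\Lambda+u}\exp\Big(-\frac{|v|^2}{2\sigma^2}\Big)\exp\Big(-\frac{|y-\gamma v|^2}{2\gamma\eta^2}\Big).
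$$
The equality completes the square, using $\gamma\sigma^2+\eta^2=\sigma^2$. The right side is proportional to the density of $\gamma V+\sqrt\gamma\,\eta F\xi$, where $V\in\Lambda+u$ has mass proportional to $\exp(-|v|^2/2\sigma^2)$ and $\xi$ is an independent standard Gaussian.

The kernel of $F$ is spanned by the integer vectors $(qe_l,-Ae_l)$ for $l\le\lambda$. Their lengths are at most $q\sqrt{M+1}\le\sigma/\lambda$. Since $Fc=u$, Lemma C.2 shows that $V$ and $FG$ are within total variation distance $\mathrm{negl}$. The same therefore holds for $Y$ and $Y^\circ$.

By Lemmas 3.1 and C.3, we can couple so that $\tilde G=G$ and $\|\tilde\xi-\xi\|_\infty\le2^{-\lambda}$ with probability $1-\mathrm{negl}$. On this event $\|\tilde Y-Y^\circ\|_\infty\le(\lambda+1)q2^{-\lambda}$. The last claim follows from $\|\tilde Y\|_\infty\le R-1$. ∎

*Proof of Proposition 4.1.* There are $n=MK$ findings and $m=2J_0L(\lambda+2)+n+B$ causes, and both numbers are $\mathrm{poly}$. Each entry of $H$ has the form $\gamma F_{il}$ or $\sqrt\gamma\,\eta F_{il}\beta_j/(\sigma\|\beta\|_2)$. Here $F_{il}\in\{0,\dots,q\}$ and $1/(2\sqrt{\lambda+1})\le\beta_j/\|\beta\|_2\le1$. So the nonzero weights lie in $[1/\mathrm{poly},\mathrm{poly}]$, are efficiently computable, and do not involve $u$. The priors are bounded as required by Lemma 3.1 and by $|y_{0,i}|\le R$. Rounding preserves these bounds.

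Undoing the rounding changes the law of $(S,X)$ by at most $(m+nm)2^{-\lambda}$. Replacing the private and masking weights $\lambda$ by $\infty$ changes it by at most $2ne^{-\lambda}$. After these changes, all findings in masked blocks equal $1$. Given $S$ and the bits of Step II, the remaining findings are independent, and a finding of coordinate $i$ is $0$ with probability
$$
\exp(-2-y_{0,i}/R)\exp\big(-(Hd)_i/R\big)=\exp(-2-\tilde Y_i/R).
$$
These are steps 3 and 4 of Algorithm 1 with $\tilde Y$ in place of $Y$. The probability in step 3 is a $1$-Lipschitz function of $Y_i$. Lemma A.1 and a union bound over the findings complete the proof. ∎

### A.2 Proof of Proposition 4.2

(i) By Proposition 4.1 we may take $X=\mathrm{Enc}_A(S,b)$. By Lemma A.1, no clipping occurs except with probability $\mathrm{negl}$. For $i\in I(S)$, let $p_i=\exp(-2-Y_i/R)\ge e^{-3}$. Hoeffding's inequality and the choice of $K$ give
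$$
|\hat p_i-p_i|\le e^{-3}/(2R)\quad\text{for all }i\in I(S)
$$
with probability at least $1-2Me^{-\lambda}$. On this event $\hat S(X)=S$ and $|\hat y_i-Y_i|\le2R|\hat p_i-p_i|/p_i\le1$.

Let $x=x(S)$. Since $Y\equiv b$ and $A^{\mathsf T}x\equiv0$ modulo $q$,
$$
\langle x,Y-u\rangle\equiv\eta\langle F^{\mathsf T}x,\xi\rangle\pmod q .
$$
Given $S$, the right side is a centered Gaussian with standard deviation at most $\eta qM\sqrt L\le\sqrt2\,\lambda^{11/2}$. Its absolute value exceeds $2\lambda^6$ with probability at most $2e^{-\lambda}$. Replacing $Y$ by $\hat y$ adds at most $M\le\lambda^3$, so $X$ passes.

(ii) Some entry of $x$ is $\pm1$, so $\langle x,u\rangle$ is uniform modulo $q$. The probability of passing is $6\lambda^6/q\le6/\lambda$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4.1

Take
$$
h=\lambda\lceil\log_2q\rceil+2\lambda+1,\qquad B=\lceil\log_{4/3}(4T/\alpha^2)\rceil .
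$$
Then $T(3/4)^B\le\alpha^2/4$ and $2^B=O(T^{5/2})$, where constants in this subsection may depend on $\alpha$. Since $T\le2^{\lambda/4}$, we have $B\le\lambda$ and $M\le\lambda^3$.

For $S^*\subseteq[B]$, define the *planted law* of $(A,x)$ as follows. The vector $x$ vanishes outside $I(S^*)$. It equals $1$ on the first coordinate of each block of $S^*$, and its other entries in $I(S^*)$ are independent uniform bits. Given $x$, the matrix $A$ is uniform subject to $A^{\mathsf T}x\equiv0\pmod q$. Equivalently, for any $i$ with $x_i=1$, the rows $a_{i'}$ with $i'\ne i$ are independent and uniform, and
$$
a_i\equiv-\sum_{i'\ne i}x_{i'}a_{i'}\pmod q. \tag{B.1}
$$

**Lemma B.1.** *For every $S^*$, the planted matrix $A$ is within total variation distance $2^{-\lambda}$ of uniform.*

*Proof.* The case $S^*=\varnothing$ is trivial. Otherwise let $i$ be the first coordinate of a block of $S^*$, and condition on the entries of $x$ outside that block. For uniform rows, the map from the remaining $h-1$ bits to the right side of (B.1) sends two distinct inputs to the same value with probability $q^{-\lambda}$. The leftover hash lemma (Håstad et al., 1999) states that such a random map, together with its value at a uniform input, is within distance $\frac12(q^\lambda/2^{h-1})^{1/2}$ of the map together with an independent uniform value. This bound is at most $2^{-\lambda}$. ∎

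For $0\le t\le T$, define experiment $t$ as follows.

1. Draw independent uniform subsets $S_1,\dots,S_T,S^*$ of $[B]$. Call a set *fresh* if it is contained in none of $S_1,\dots,S_T$.
2. Draw $(A,x)$ from the planted law for $S^*$, and draw $u$ uniformly.
3. For $j\le t$, let $b^{(j)}$ be uniform on $[0,q)^M$. For $j>t$, draw $b^{(j)}$ independently from (3.1).
4. Run the learner for at most $T$ steps on $N=\lambda^{C_0}$, $W(A)$ and the records $X_j=\mathrm{Enc}_A(S_j,b^{(j)})$. Reject unless it returns a circuit with $n$ outputs. Draw one output $X$ from that circuit.
5. Accept if $S^*$ is fresh, $\hat S(X)=S^*$, and $X$ passes $(x,u)$.

Let $\pi_t$ be the acceptance probability.

**Lemma B.2.** *We have $\pi_0\ge\frac34\alpha^22^{-B}-T\cdot\mathrm{negl}$ and $\pi_T\le(6/\lambda)2^{-B}+\mathrm{negl}$.*

*Proof.* Let $\kappa(\cdot\mid A,S)$ be the conditional law of $x$ given $A$ under the planted law for $S$. If $A$ has probability zero under that law, let it be the point mass at $0$. In both cases it is supported on checks for $S$.

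We make two changes to experiment $0$. First, we draw $A$ uniformly and independently of $S^*$, and then draw $x\sim\kappa(\cdot\mid A,S^*)$. Second, we draw the pairs $(S_j,X_j)$ from the network indexed by $(A,u)$. By Lemma B.1 and Proposition 4.1, these changes move the acceptance probability by at most $T\cdot\mathrm{negl}$.

Condition on $A$, $u$, the pairs $(S_j,X_j)$, and the output law $Q$ of the learner's circuit. The set $S^*$ is still uniform. The conditional acceptance probability is therefore $2^{-B}\,\mathbb E_Qf$, where
$$
f(X)=\mathbf 1\{\hat S(X)\text{ is fresh}\}\cdot\mathbb P_{x\sim\kappa(\cdot\mid A,\hat S(X))}\big(X\text{ passes }(x,u)\big)\in[0,1].
$$
A uniform set fails to be fresh with probability at most $\theta=\sum_j2^{|S_j|-B}$. Averaging Proposition 4.2(i) over the choice of checks gives $\mathbb E_{P_{A,u}}f\ge1-\theta-\mathrm{negl}$. Whenever the learner succeeds, it follows that $\mathbb E_Qf\ge\alpha-\theta-\mathrm{negl}$. Success has probability at least $\alpha$, and $\mathbb E\theta=T(3/4)^B\le\alpha^2/4$. Taking expectations proves the first bound.

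In experiment $T$, neither $W(A)$ nor the records involve $u$. Thus $u$ is independent of $X$, $x$ and all the sets. A fresh $S^*$ is nonempty, so $x\ne0$, and Proposition 4.2(ii) gives
$$
\pi_T\le(6/\lambda)\,\mathbb P\big(\hat S(X)=S^*\big).
$$
The learner's input depends on $S^*$ only through $A$. By Lemma B.1, the last probability is at most $2^{-B}+2^{-\lambda}$. ∎

*Proof of Theorem 4.1.* Given an LWE instance, keep its first $M-1$ rows and call them $(A',b')$. Choose $t\in[T]$ uniformly and draw $S_1,\dots,S_T,S^*$. Reject if $S^*$ is not fresh.

Otherwise choose a block in $S^*\setminus S_t$ and let $i$ be its first coordinate. Draw $x$ as in the planted law, and draw $u$ uniformly. Use $A'$ for the rows of $A$ other than $i$, and define row $i$ by (B.1). Then $(A,x)$ has exactly the planted law. On the coordinates other than $i$, set
$$
b^{(t)}=b'+u+\eta A'\xi_1\pmod q,\qquad\xi_1\sim N(0,I_\lambda).
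$$
Coordinate $i$ is not needed, because $i\notin I(S_t)$. Generate uniform vectors $b^{(j)}$ for $j<t$ and draws from (3.1) for $j>t$, which is possible because $A$ and $u$ are known. Then carry out steps 4 and 5.

Suppose $b'=A's+e$. Since $\eta q=\lambda$, the noise $\eta A'\xi_1+e$ has the law of the corresponding coordinates of $\eta F\xi$, and we have simulated experiment $t-1$. If instead $b'$ is uniform, then $b^{(t)}$ is uniform and independent of $(A,x,u)$, and we have simulated experiment $t$. The advantage is therefore
$$
\frac1T\sum_{t=1}^T(\pi_{t-1}-\pi_t)=\frac{\pi_0-\pi_T}{T}.
$$
We have $2^BT\cdot\mathrm{negl}=O(T^{7/2})\cdot\mathrm{negl}=o(1)$. Lemma B.2 thus gives $\pi_0-\pi_T\ge\alpha^22^{-B}/2$ for large $\lambda$. The advantage is $\Omega(T^{-7/2})$, which exceeds $T^{-4}$ for large $\lambda$. The running time is polynomial in $T$ because $T\ge\lambda$. ∎

*Proof of Corollary 4.1.* If $T(\cdot)$ is a polynomial, Theorem 4.1 contradicts Assumption 4.1. If $T(N)=2^{N^{\delta/(2C_0)}}$, then $T=2^{\lambda^{\delta/2}}\le2^{\lambda/4}$ for large $\lambda$. The running time and the inverse advantage are then $2^{O(\lambda^{\delta/2})}$, contradicting Assumption 4.2. ∎

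### B.2 Proof of Theorem 4.2

Since $q$ is a prime larger than $M$, any $\lambda$ rows of $A$ form an invertible Vandermonde matrix modulo $q$.

Fix a query $\psi$. Put $\psi_S(b)=\mathbb E\,\psi(\mathrm{Enc}_A(S,b))$ and
$$
\mu(u)=\mathbb E_{S,s,\xi}\,\psi_S(u+As+\eta F\xi).
$$
By Proposition 4.1, $\mu(u)$ is within $\mathrm{negl}$ of $\mathbb E_{P_{A,u}}\psi$. Expanding in the characters $\exp(2\pi\mathrm i\langle x,u\rangle/q)$, $x\in\mathbb Z^M$, gives
$$
\hat\mu(x)=\mathbf 1\{A^{\mathsf T}x\equiv0\}\,\exp\big(-2\pi^2\eta^2\|F^{\mathsf T}x\|_2^2/q^2\big)\;\mathbb E_S\hat\psi_S(x).
$$
We claim that
$$
|\hat\mu(x)|^2\le2^{-\lambda}\,\mathbb E_S|\hat\psi_S(x)|^2\qquad\text{for all }x\ne0. \tag{B.2}
$$
If $x\in q\mathbb Z^M\setminus\{0\}$, then $\|F^{\mathsf T}x\|_2\ge q^2$, so the exponential factor is at most $e^{-2\pi^2\lambda^2}$ and (B.2) follows. For any other $x\ne0$, the condition $A^{\mathsf T}x\equiv0$ forces $x$ to have more than $\lambda$ nonzero entries. The function $\psi_S$ depends only on the coordinates in $S$, so $\hat\psi_S(x)=0$ unless $S$ contains the support of $x$. This event has probability at most $2^{-\lambda}$, and Cauchy–Schwarz gives (B.2).

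By Parseval's identity, $\operatorname{Var}_u\mu(u)\le2^{-\lambda}$. Chebyshev's inequality shows that $\mathbb E_u\mu(u)$ is a valid answer to the query, except for a set of $u$ of probability at most $4\cdot2^{-\lambda/2}$. Let the oracle give this answer whenever it is valid, and the exact mean otherwise.

Fix the algorithm's random coins, and let $Q$ be its output when every query receives the answer $\mathbb E_u\mu(u)$. Then $Q$ does not depend on $u$. A union bound over the at most $2^{\lambda/4}$ queries of this run shows that the actual output is $Q$ with probability $1-o(1)$.

If $|S|>\lambda\log_2q$, two distinct $0/1$ vectors supported on $S$ have the same image under $A^{\mathsf T}$ modulo $q$. Their difference is a nonzero check $x(S)$. For smaller sets put $x(S)=0$. Let $E_u$ be the set of records $X$ such that $x(\hat S(X))\ne0$ and $X$ passes $(x(\hat S(X)),u)$.

A uniform subset of $[\lambda^2]$ has more than $\lambda\log_2q$ elements with probability $1-o(1)$. Hence $P_{A,u}(E_u)=1-o(1)$ for every $u$, by Proposition 4.2(i). By part (ii), $\mathbb E_uQ(E_u)\le6/\lambda$. Markov's inequality gives $Q(E_u)\le\lambda^{-1/2}$ with probability $1-o(1)$, which proves the first assertion.

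For the second assertion, any $\lambda$ findings of the encoder depend on $b$ through at most $\lambda$ coordinates. These coordinates of $As$ are independent and uniform on $\mathbb Z_q$. The noise in (3.1) contains an independent $N(0,\lambda^2)$ term in each of them. By Lemma C.1, these coordinates of $b$ are within total variation distance $\mathrm{negl}$ of uniform, for every $u$. Proposition 4.1 transfers this to the network. ∎

## C Technical Lemmas on Discrete Gaussians

### C.1 Smoothing and Linear Images

The following standard fact combines Lemma 3.3 of Micciancio and Regev (2007) with Claim 3.8 of Regev (2009).

**Lemma C.1.** *Let $\mathcal L$ be a lattice of rank $k\le\mathrm{poly}$ that contains $k$ linearly independent vectors of length at most $1/\lambda$. For every $t$ in the span of $\mathcal L$,*
$$
\sum_{z\in\mathcal L+t}e^{-\|z\|_2^2/2}=(1\pm2^{-\lambda})\,(2\pi)^{k/2}/\det\mathcal L .
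$$

The next lemma is a case of the linear transformation theorem of Genise et al. (2020). We include its short proof.

**Lemma C.2.** *Let $E$ be an integer matrix with full row rank and $k\le\mathrm{poly}$ columns, whose kernel is spanned by integer vectors of length at most $\sigma/\lambda$. Let $G_l\sim D_{c_l}$ be independent. Then, up to a factor $1\pm2^{-\lambda}$, the mass function of $EG$ on $E(\mathbb Z^k+c)$ is proportional to $\exp\{-v^{\mathsf T}(EE^{\mathsf T})^{-1}v/2\sigma^2\}$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\ker E$. If $Ez=v$, then $\|z\|_2^2=v^{\mathsf T}(EE^{\mathsf T})^{-1}v+\|\Pi z\|_2^2$. As $z$ ranges over $\{z\in\mathbb Z^k+c:Ez=v\}$, the vector $\Pi z/\sigma$ ranges bijectively over a coset of $\sigma^{-1}(\mathbb Z^k\cap\ker E)$ in $\ker E$. By Lemma C.1, the Gaussian mass of this coset is independent of $v$ up to the stated factor. ∎

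The weights (3.3) build a wide Gaussian from narrow ones, as in Micciancio and Walter (2017). We have chosen them to be of comparable size.

**Lemma C.3.** *The variable $\tilde\xi_l$ can be coupled with $\xi_l\sim N(0,1)$ so that $|\tilde\xi_l-\xi_l|\le2^{-\lambda}$ with probability $1-\mathrm{negl}$.*

*Proof.* By Lemma 3.1 we may assume that the entries of $\tilde G^{(l)}$ have law exactly $D_0$. Write $\beta_*=2^\lambda$ and $\beta_j=2^\lambda+2^j$. The $\lambda$ relations
$$
\beta_{j+1}-2\beta_j+\beta_*=0\quad(0\le j\le\lambda-2),\qquad 3\beta_*-2\beta_{\lambda-1}=0
$$
are linearly independent and have coefficient vectors of length at most $4$. Also $\beta_0-\beta_*=1$. By Lemma C.2, $\langle\beta,\tilde G^{(l)}\rangle$ is within distance $\mathrm{negl}$ of the law on $\mathbb Z$ proportional to $\phi$, where $\phi$ is the $N(0,\varsigma^2)$ density and $\varsigma=\sigma\|\beta\|_2\ge2^\lambda$. Moreover,
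$$
\sum_{v\in\mathbb Z}\Big|\phi(v)-\int_{v-1/2}^{v+1/2}\phi\Big|\le\int|\phi'|\le1/\varsigma .
$$
So $\langle\beta,\tilde G^{(l)}\rangle$ can be coupled to equal the integer nearest to $\varsigma\xi_l$ with probability $1-\mathrm{negl}$. Dividing by $\varsigma$ gives the claim. ∎

### C.2 Proof of Lemma 3.1

We start from an exact representation by infinitely many bits (Kemp, 1997). We then remove the bits with extreme priors while preserving the first $\lambda$ power sums of the priors. That matching power sums controls total variation is known from Daskalakis and Papadimitriou (2015), and we prove the version we need directly.

**Exact representation.** Let $\zeta=e^{-1/\sigma^2}$. For $j\in\mathbb Z$, let $d_j$ be independent bits whose priors satisfy $p_j/(1-p_j)=\zeta^{c+j-1/2}$. Put
$$
U=\sum_{j\ge1}d_j-\sum_{j\le0}(1-d_j).
$$
By the Jacobi triple product identity, up to factors not depending on $z$,
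$$
\mathbb Ez^U\ \propto\ \prod_{j\ge1}\big(1+\zeta^{j-1/2+c}z\big)\big(1+\zeta^{j-1/2-c}z^{-1}\big)\ \propto\ \sum_{k\in\mathbb Z}\zeta^{(k+c)^2/2}z^k .
$$
Hence $c+U\sim D_c$. For any integer $J'\ge2$,
$$
\sum_{j>J'}p_j+\sum_{j\le-J'}(1-p_j)\le2\sum_{j>J'}\zeta^{j-3/2}\le2\sigma^2e^{-(J'-3/2)/\sigma^2}. \tag{C.1}
$$
Take $J=\lceil\lambda\sigma^2\rceil+2>J_0$. By (C.1), the variable $c-J+\sum_{-J<j\le J}d_j$ equals $c+U$ with probability $1-\mathrm{negl}$.

**Removing extreme priors.** We define new priors $p_j'$ for $-J<j\le J$. Set $p_j'=0$ for $j>J_0$ and $p_j'=1$ for $j\le-J_0$, and call these indices the tail. By (C.1), the total change on the tail is at most $2\sigma^{-2}$. The other $p_j$ lie in $[1/\mathrm{poly},1-1/\mathrm{poly}]$, and we will change only $\lambda$ of them.

For $i\in[\lambda]$, let $\omega_i^\circ=i\pi/(\lambda+1)$. The points $(1+\cos\omega_i^\circ)/2$ are at distance $\Omega(\lambda^{-2})$ from each other and from $0$ and $1$. Consecutive $p_j$ differ by at most $\sigma^{-2}$, and $\sigma\ge\lambda^{10}$. So there are distinct indices $j_1,\dots,j_\lambda$ outside the tail with $|p_{j_i}-(1+\cos\omega_i^\circ)/2|\le\sigma^{-2}$.

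Let $\chi_r$ be the shifted Chebyshev polynomial of degree $r$, defined by $\chi_r((1+\cos\omega)/2)=\cos r\omega$. It satisfies $|\chi_r'|\le2r^2$ on $[0,1]$. For $r\in[\lambda]$, define
$$
\Psi_r(\omega)=\frac1r\sum_{i=1}^\lambda\cos r\omega_i,\qquad 
w_r=\frac1r\Big[\sum_{i=1}^\lambda\chi_r(p_{j_i})+\sum_{j\in\text{tail}}\big(\chi_r(p_j)-\chi_r(p_j')\big)\Big].
$$
Then $|w_r-\Psi_r(\omega^\circ)|\le2\lambda(\lambda+2)\sigma^{-2}$, and so $\|w-\Psi(\omega^\circ)\|_2\le\lambda^{-2}/4$.

The Jacobian of $\Psi$ has entries $-\sin r\omega_i$. At $\omega^\circ$ it is a discrete sine matrix $\mathcal J$, equal to $\sqrt{(\lambda+1)/2}$ times an orthogonal matrix, so $\|\mathcal J^{-1}\|\le1$. On the ball $\|\omega-\omega^\circ\|_2\le\lambda^{-2}/2$, the Jacobian differs from $\mathcal J$ by at most $\lambda^{3/2}\|\omega-\omega^\circ\|_2\le1/2$ in Frobenius norm. The map
$$
\omega\mapsto\omega-\mathcal J^{-1}\big(\Psi(\omega)-w\big)
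$$
is therefore a $\frac12$-contraction on this ball, and it moves the center by at most half the radius. It has a fixed point $\omega$ in the ball, and $\Psi(\omega)=w$.

Set $p_{j_i}'=(1+\cos\omega_i)/2$, which is at distance $\Omega(\lambda^{-2})$ from $0$ and $1$. Keep $p_j'=p_j$ for all remaining indices. The equation $\Psi(\omega)=w$ says that $\sum_j\chi_r(p_j')=\sum_j\chi_r(p_j)$ for $1\le r\le\lambda$. The two lists have the same length, so
$$
\sum_j(p_j')^r=\sum_jp_j^r,\qquad r=0,1,\dots,\lambda. \tag{C.2}
$$

**Comparing the two sums.** Let $\Phi(z)=\prod_{-J<j\le J}(1+p_j(z-1))$, define $\tilde\Phi$ in the same way from $p'$, and let $|z|=1$.

If $|z-1|\le1/2$, expand both logarithms in powers of $z-1$. By (C.2) they differ by at most $2J\sum_{r>\lambda}2^{-r}=2J\,2^{-\lambda}$. Both have nonpositive real part, so $|\Phi(z)-\tilde\Phi(z)|\le2J\,2^{-\lambda}$.

If $|z-1|>1/2$, use $|1+p(z-1)|^2=1-p(1-p)|z-1|^2$. At least $\sigma^2$ unchanged priors lie in $[1/4,3/4]$. Hence $|\Phi(z)|$ and $|\tilde\Phi(z)|$ are both at most $\exp(-3\sigma^2/128)$.

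By Fourier inversion, each of the $2J+1$ point probabilities of the two sums differs by $\mathrm{negl}$, so their total variation distance is $\mathrm{negl}$. Under $p'$ the tail bits contribute the constant $J-J_0$. What remains is $c-J_0$ plus a sum of $2J_0$ independent bits with priors in $[1/\mathrm{poly},1-1/\mathrm{poly}]$. ∎
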